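# On the Identifiability of Latent Variables under General Noise without Domain Variability

Claude

*Autonomous unpublished manuscript*

## Abstract

When noise enters a nonlinear generating function in an arbitrary way, the known routes to identifiability use several labeled domains or measurements that are (nearly) conditionally independent. We show that generic models need neither. Suppose that the generating function is invertible and structurally sparse, and that no observed variable depends on every latent variable. Among models with the latter property, one distribution and sparsity then determine the latent dimension, the dependency structure, each latent variable up to an element-wise map, and the noise up to an invertible map. The noise may have any dimension and may affect every observed variable. In general, $\min(\delta,n)+1$ domains suffice for $n$ latent variables, where the deficit $\delta$ is at most the number of observed variables that depend on all of them. This count is exact, except possibly when $\delta=1$. We also show that the Domain Variability assumption of earlier work can never hold.

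## 1 Introduction

A learned representation can be interpreted only if the data determine it. Nonlinear models do not have this property in general (Hyvärinen & Pajunen, 1999). Sparse dependence of observed on latent variables can restore it, provided that noise is absent or can first be removed (Moran et al., 2021; Zheng et al., 2022; Matthes et al., 2025; Zheng et al., 2026). Many disturbances cannot be removed in advance. Illumination, for example, acts nonlinearly on all pixels at once.

One approach to such noise compares domains in which the latent distribution changes while the noise distribution stays fixed. For $n$ conditionally independent latent variables, $2n+1$ domains give element-wise identifiability (Kong et al., 2022), and $n+1$ identify the latent subspace (Li et al., 2023). A second approach uses three groups of measurements that are independent given the latent variables (Hu & Schennach, 2008; Zheng et al., 2025), or nearly so (Li et al., 2026). It allows non-invertible generating functions, which we do not, but it restricts noise shared between the groups.

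The closest work is Anonymous (n.d.), which we call GN. Its Theorem 1 asserts element-wise identifiability for $\mathbf x=f(\mathbf z,\boldsymbol\epsilon)$ under Nondegeneracy, Domain Variability and Structural Sparsity. Its Theorem 2 drops Domain Variability, but only for additive noise. Domain Variability, however, fails in every model (Prop. 1), so the following question is open:

*How many domains does structural sparsity need when the noise is general?*

For generic models the answer is often one (Thm. 1, Cor. 1). Of the three assumptions we keep only Structural Sparsity, and we add one constraint on the estimator. We prove matching lower bounds (Thm. 2), and give variants that leave either the latent distribution (Thm. 3) or the generating function (Thm. 4) non-generic.

## 2 Preliminaries

**Data-generating Process.** Let $n\ge2$, $n_e\ge1$ and $d=n+n_e$. A *box* is a product of open intervals, bounded or not. We observe

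$$\mathbf x=f(\mathbf z,\boldsymbol\epsilon),\tag{1}$$

where $\mathbf z$ and $\boldsymbol\epsilon$ range over boxes $\mathcal Z\subseteq\mathbb R^n$ and $\mathcal E\subseteq\mathbb R^{n_e}$, and $f$ is a $C^2$-diffeomorphism onto $\mathcal X\subseteq\mathbb R^m$. There are $K\ge1$ domains. In domain $u\in\{0,\dots,K-1\}$, the density of $(\mathbf z,\boldsymbol\epsilon)$ is $p_u(\mathbf z)p_\epsilon(\boldsymbol\epsilon)$, with positive $C^2$ factors. For the true model we also require $\mathbb E\sup_{\mathbf z\in C}\|D_{\mathbf z}f(\mathbf z,\boldsymbol\epsilon)\|<\infty$ for compact $C\subset\mathcal Z$. Every Lipschitz $f$ satisfies this.

**Main Objective.** An *estimated model* is any model of the same form, with dimensions $\hat n,\hat n_e\ge1$, that has the same image $\mathcal X$ and the same law of $\mathbf x$ in every domain. Its quantities carry hats. The two models are linked by $(\mathbf z,\boldsymbol\epsilon)=g(\hat{\mathbf z},\hat{\boldsymbol\epsilon})$, where $g=f^{-1}\circ\hat f$.

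**Definition 1.** *An estimated model recovers $\mathbf z$ element-wise if $\hat n=n$ and $z_j=h_j(\hat z_{\sigma(j)})$ for a permutation $\sigma$ and diffeomorphisms $h_j$. It recovers the noise if $\boldsymbol\epsilon=h_\epsilon(\hat{\boldsymbol\epsilon})$ for a diffeomorphism $h_\epsilon$.*

**Technical Notations.** Row $i$ has the parent set $S_i=\{j:\partial f_i/\partial z_j\not\equiv0\}$. The structure is $\mathcal F=\{(i,j):j\in S_i\}$, and $\|\mathcal F\|_0=\sum_i|S_i|$. As in GN, dependence on noise is not counted. A row is *full* if $S_i=[n]$. With $I$ the set of rows that are not full, the *deficit* is

$$\delta=d-\max_{(\mathbf z,\boldsymbol\epsilon)}\operatorname{rank}Df_I(\mathbf z,\boldsymbol\epsilon).$$

Since $Df$ has rank $d$, the deficit is at most the number of full rows.

**Genericity.** Write $p_u\propto\exp(a+r_u)$ with $r_0=0$. The *components* of a model are the rows $f_i(\mathbf z_{S_i},\boldsymbol\epsilon)$, the function $a(\mathbf z)$, and the *ratios* $r_1(\mathbf z),\dots,r_{K-1}(\mathbf z)$. To *perturb* a component with $k$ arguments, we add

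$$\sum_{\omega\in\mathbb Q^k}\alpha_\omega\big(\xi_\omega\cos\langle\omega,\cdot\rangle+\xi'_\omega\sin\langle\omega,\cdot\rangle\big),\qquad \alpha_\omega>0,\quad\sum_\omega\alpha_\omega(1+|\omega|)^2<\infty.\tag{2}$$

The coefficients $\xi_\omega,\xi'_\omega$ of all components are independent and uniform on $[-1,1]$. The amplitudes $\alpha_\omega$ may be arbitrarily small. The noise density is never perturbed.

**Definition 2.** *A property holds for generic models if, for every base model and all amplitudes, it holds almost surely after every component is perturbed, on the event that $f$ is still a diffeomorphism onto its image.*

That event is certain for small amplitudes if the base satisfies $|f(y)-f(y')|\ge c|y-y'|$ with $c>0$. Definition 2 is a concrete form of prevalence (Hunt et al., 1992). Estimated models are never assumed to be generic.

## 3 Identifiability without Domain Variability

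We use one structural condition, due to Lachapelle et al. (2022) and Zheng et al. (2022).

**Assumption 1 (Structural Sparsity).** *Each $j\in[n]$ has a set of rows $\mathcal C_j$ with $\bigcap_{i\in\mathcal C_j}S_i=\{j\}$.*

**Theorem 1.** *For a generic model of the form (1), the following hold simultaneously for all estimated models with $K>\min(\hat\delta,n)$.*

*i. The vector $\mathbf z$ is a function of $\hat{\mathbf z}$. In particular, $\hat n\ge n$.*

*ii. If Assumption 1 holds, $\hat n\le n$ and $\|\hat{\mathcal F}\|_0\le\|\mathcal F\|_0$, then $\mathbf z$ is recovered element-wise, and $\hat S_i=\sigma(S_i)$ for all $i$.*

*iii. If moreover $\hat\delta\le\min(K-1,n)$, then the noise is also recovered.*

Taking $K=1$ and $\hat\delta=0$ gives the main case.

**Corollary 1.** *Let one distribution be generated by a generic model that satisfies Assumption 1 and has no full row. Among estimated models with no full row, minimize $\hat n$ and then $\|\hat{\mathcal F}\|_0$. Every minimizer recovers $\mathbf z$ element-wise, together with the structure and the noise.*

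**Remark.** Theorem 1 also covers the unmodified estimator of GN, which has $\hat n=n$ and $\|\hat{\mathcal F}\|_0\le\|\mathcal F\|_0$. Such a model has at most $\|\mathcal F\|_0/n$ full rows. So if every latent variable has at most $s$ children, then $s+1$ domains suffice, whatever $n$ and $n_e$ are.

**Proof Sketch.** Consider a grid of $N^s$ points along $s$ estimated coordinates. If each ingredient of the estimated model ignores one of these coordinates, then $O(N^{s-1})$ numbers determine the observed positions and densities on the grid. A generic true component evaluated at $N^s$ distinct arguments cannot be fitted by so few numbers. Its arguments must therefore ignore one of the coordinates too.

We use this twice. Applied to the rows of $f$, it produces estimated coordinates along which the true noise is constant. Applied to the latent density, on a grid along those coordinates and one estimated noise coordinate, it shows that $\mathbf z$ does not depend on $\hat{\boldsymbol\epsilon}$. Finally, the conditional law of $x_i$ generically determines $\mathbf z_{S_i}$, and sparsity separates the individual variables.

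Several tools are borrowed. Comparing functions of different numbers of variables by counting parameters goes back to Hilbert (1902, Problem 13). The almost-sure dimension count follows Sauer et al. (1991). Intersecting parent sets is the argument of Zheng et al. (2022), and Li et al. (2026) apply it to conditional laws. The new step is the two-stage grid argument that separates latent variables from noise.

**Insights and Implications.** Removing domain variability does not require additive noise. Independence of $\mathbf z$ and $\boldsymbol\epsilon$, together with one missing latent parent in each row, already constrains the observed density enough.

**Example 1.** *Let $n=3$ and $m=3+n_e$. Let every observed variable depend on all noise variables and on two latent variables, with each of the three pairs occurring. No measurement is redundant, and no latent variable has a pure child. Corollary 1 applies for every $n_e$.*

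**On the Assumptions.** The Nondegeneracy assumption of GN involves the estimated model. We replace it by a property of the true model, which we prove to be generic (Lemma 2(ii)).

Domain Variability is used in GN, Kong et al. (2022) and Shrestha & Fu (2025). It requires every set $A\subseteq\mathcal Z\times\mathcal E$ of positive probability that is not of the form $\mathcal Z\times B$ to have different probabilities in two domains.

**Proposition 1.** *No model of the form (1) satisfies Domain Variability, whatever the number of domains.*

Our own conditions cannot simply be deleted. Theorem 2 shows this for the constraint on $\hat\delta$, and Example 2 for genericity of the latent density. Genericity of $f$ is needed as well: if $K=1$, $n=n_e$ and $f$ is the identity, then $\mathbf z$ and $\boldsymbol\epsilon$ can exchange roles.

## 4 Domains, Distributions, and Generating Functions

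### 4.1 Learning with Too Few Domains

In this subsection, models are $C^\infty$ and $\sum_\omega\alpha_\omega(1+|\omega|)^k<\infty$ for every $k$. We fix a structure $\mathcal F$ realized by some model. By Lemma 2(i), its generic deficit $\delta$ depends only on $\mathcal F$ and $n_e$.

**Theorem 2.** *The following failures occur with $\hat n=n$.*

*i. If Assumption 1 fails, then for every $K$, every model has an estimated model with $\hat{\mathcal F}\subseteq\mathcal F$ that does not recover $\mathbf z$ element-wise.*

*ii. If $K\le\min(\delta-1,n)$, a generic model has an estimated model with $\hat{\mathcal F}\subseteq\mathcal F$ in which $\mathbf z$ is not a function of $\hat{\mathbf z}$.*

*iii. If $2\le K=\delta\le n$, the conclusion of (ii) holds for all sufficiently small perturbations of some linear Gaussian model.*

*iv. Let $K=1$, $m=d$ and $\|\mathcal F\|_0\ge n(n+1)/2$. Almost every sufficiently small perturbation of a linear Gaussian model has an estimated model with $\hat\delta\le1$ and $\|\hat{\mathcal F}\|_0\le\|\mathcal F\|_0$ in which $\mathbf z$ is not a function of $\hat{\mathbf z}$.*

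**Insights and Implications.** Consider the estimated models with $\hat n=n$, $\hat\delta\le\delta$ and $\|\hat{\mathcal F}\|_0\le\|\mathcal F\|_0$. These include all those with $\hat n=n$ and $\hat{\mathcal F}\subseteq\mathcal F$. For every structure with $(\delta,K)\ne(1,1)$, Theorems 1 and 2 give

$$\text{generic element-wise identifiability}\iff\text{Assumption 1 holds and }K\ge\min(\delta,n)+1.$$

Part (iv) extends this equivalence to $(\delta,K)=(1,1)$ when $m=d$ and there are enough edges. It also shows that $\ell_0$ regularization alone would not suffice in Corollary 1.

### 4.2 Learning with an Arbitrary Latent Distribution

A generic latent density is not a product. The next result covers every latent density, including independent Gaussians, under a bound on the number of parents.

**Theorem 3.** *Let $K=1$ and perturb only $f$. Put $w=\max_i|S_i|$, and suppose that the rows with exactly $w$ parents satisfy Assumption 1. Almost surely, every estimated model with $\hat n=n$ and $\max_i|\hat S_i|\le w$ recovers the noise and recovers $\mathbf z$ element-wise, provided that $w+n_e>n$ or that $\hat{\mathbf z}$ has independent coordinates.*

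The last proviso cannot be omitted.

**Example 2.** *Let $z_1,z_2,\epsilon$ be independent Gaussians, and let $f$ be a small smooth perturbation of $(z_1+\epsilon,\ z_2+\epsilon,\ z_2-\epsilon)$. Then $\hat{\mathbf z}=(x_1,\epsilon)$ and $\hat\epsilon=z_2$ define an estimated model with the same structure.*

### 4.3 Learning with an Arbitrary Generating Function

With a second domain, explicit conditions can replace genericity of $f$.

**Theorem 4.** *Let $K=2$ and perturb only $a$. Suppose that Assumption 1 holds and that each map $\mathbf z_{S_i}\mapsto\operatorname{Law}f_i(\mathbf z_{S_i},\boldsymbol\epsilon)$ is injective. Almost surely, $\mathbf z$ is recovered element-wise by every estimated model such that*

*i. $\hat n=n$, no row is full, and $\|\hat{\mathcal F}\|_0\le\|\mathcal F\|_0$;*

*ii. each first partial derivative of $\log(\hat p_1/\hat p_0)$ is nonzero on a dense set.*

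**Remark.** This is a two-domain theorem of the kind GN aims for, with hypotheses that can be met. Injectivity holds, for instance, for a row $z_1+e^{z_2}\epsilon_1$ with Gaussian noise. Condition (ii) asks that the change of domain involve every estimated latent variable.

## 5 Conclusion

For generic structurally sparse models, $\min(\delta,n)+1$ domains identify the latent variables under general noise, and fewer do not, except possibly when $\delta=1$. That case is settled here only for the structures in Theorem 2(iv). We also leave open which structures are identifiable for a fixed latent density, beyond those in Theorem 3. All results concern population distributions and invertible generating functions. Within that setting, *one domain is enough when no observed variable depends on all latent variables.*

## References

Anonymous. On the identifiability of nonlinear representation learning with general noise. Manuscript under double-blind review, n.d.

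S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

D. Hilbert. Mathematical problems. *Bull. Amer. Math. Soc.*, 8, 1902.

Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27, 1992.

A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.

Y. Li, Y. Zheng, Z. Chen, K. Zhang, H. Huang. Towards identifiable representations under misspecified structure. arXiv:2609.33273, 2026.

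Z. Li et al. Subspace identification for multi-source domain adaptation. arXiv:2310.04723, 2023.

S. Matthes, Z. Han, H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

R. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71, 2003.

G. Moran, D. Sridhar, Y. Wang, D. Blei. Identifiable deep generative models via sparse decoding. arXiv:2110.10804, 2021.

T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 65, 1991.

S. Shrestha, X. Fu. Content-style learning from unaligned domains: Identifiability under unknown latent dimensions. *ICLR*, 2025.

Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

Y. Zheng, Y. Liu, J. Yao, Y. Hu, K. Zhang. Nonparametric factor analysis and beyond. *AISTATS*, 2025.

Y. Zheng, Z. Li, S. Fan, A. G. Wilson, K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026.

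# Appendices

## A Notation Summary

Write $y=(\mathbf z,\boldsymbol\epsilon)$, $\hat y=(\hat{\mathbf z},\hat{\boldsymbol\epsilon})$ and $r=(r_1,\dots,r_{K-1})$. We view components as functions of $y$, and $y$ as a function of $\hat y$ through $g$. Equality of the observed laws and continuity give, everywhere,

$$\hat p_u(\hat{\mathbf z})\hat p_\epsilon(\hat{\boldsymbol\epsilon})=(p_up_\epsilon)(g(\hat y))\,|\det Dg(\hat y)|.\tag{3}$$

Dividing by the case $u=0$ gives

$$r_u\circ g=\log(\hat p_u/\hat p_0)(\hat{\mathbf z})+\text{const}.\tag{4}$$

- For a component $\varphi$, the projection onto its arguments is $\pi_\varphi$. Thus $\pi_{f_i}(y)=(\mathbf z_{S_i},\boldsymbol\epsilon)$ and $\pi_a(y)=\pi_{r_u}(y)=\mathbf z$.
- A *direction* is a coordinate of $\hat y$, either latent or noise. A map on a box *omits* a direction if it does not depend on that coordinate.
- A box $Q$ in $\hat y$-space is *regular* if each entry of $Dg$ is identically zero or nowhere zero on $Q$. Every nonempty open set contains a regular box, as one sees by shrinking it once for each entry.
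- A *chart* on $Q$ is a set $B$ of $d$ components, taken from the rows and ratios, whose joint map $\Phi_B$ has nonsingular Jacobian on $g(Q)$.
- A set $U$ of directions is *thin* for $(Q,B)$ if two conditions hold on $Q$. First, each $\varphi\circ g$ with $\varphi\in B$ omits some direction in $U$. Second, $\log(\hat p_0\hat p_\epsilon)$ is a finite sum of functions, each omitting some direction in $U$.

## B Proofs

### B.1 Generic Properties

List all random coefficients as $\xi\in\Omega=[-1,1]^{\mathbb N}$, with the product topology. By (2), the components and their derivatives up to order two are jointly continuous in $(\xi,y)$.

We use two facts about trigonometric polynomials with rational frequencies. First, a finite signed measure that annihilates all of them is zero, because its Fourier transform is continuous and vanishes on a dense set. The same argument applies to finite combinations of point masses and their first derivatives. By duality, this gives the second fact, *interpolation*: these polynomials can take any prescribed values and gradients at finitely many distinct points.

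**Lemma 1.** *Let $O\subseteq\Omega\times\mathbb R^k$ be open and let $H:O\to\mathbb R^p$ be continuous, with $p>k$. Suppose that its partial derivatives in each coordinate of $(\xi,t)$ exist and are continuous. Almost surely, there is no $t$ at which $H(\xi,t)=0$ and these partial derivatives span $\mathbb R^p$.*

*Proof.* Let $M_J$ be the set of zeros at which the derivatives in $t,\xi_1,\dots,\xi_J$ already span. It is locally closed in $\Omega\times\mathbb R^k$, hence $\sigma$-compact, so its projection to $\Omega$ is Borel. Fix $(\xi_j)_{j>J}$. The section of $M_J$ over $(-1,1)^J$ is empty or a $C^1$ manifold of dimension $J+k-p<J$. Its projection to $(-1,1)^J$ is therefore null. Apply Fubini's theorem and take the union over $J$. ∎

**Lemma 2.** *If $f$ is perturbed, the following hold almost surely.*

*i. At every rational point, every submatrix of $Df$ has the largest rank that its zero pattern allows. The same holds for $D(f,r)$ if $r$ is also perturbed.*

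*ii. Each map $\zeta\mapsto\operatorname{Law}f_i(\zeta,\boldsymbol\epsilon)$ is injective, where $\zeta$ ranges over the values of $\mathbf z_{S_i}$.*

*iii. For $j\in S_i$ and $v\ne0$, the function $(D_{\boldsymbol\epsilon}f_i)v$ does not vanish identically on any nontrivial segment parallel to the $z_j$-axis.*

*Proof.* (i) Fix a point. By interpolation, the vector of allowed Jacobian entries is a surjective affine function of finitely many coefficients, given the others. It therefore has a density. Every minor that is a nonzero polynomial in these entries is then almost surely nonzero. There are countably many rational points.

(ii) We may assume $k=|S_i|\ge1$. Fix distinct $e_0,\dots,e_{k+1}\in\mathcal E$. Apply Lemma 1 to the $k+1$ functions $f_i(\zeta,e_l)-f_i(\zeta,e_0)$, $l\ge1$, whose $\xi$-derivatives span by interpolation. Almost surely, $f_i(\zeta,\cdot)$ is nonconstant for every $\zeta$, so its range contains an interval.

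For $\zeta\ne\zeta'$ and $l=1,\dots,2k+1$, set

$$H_l=\mathbb E\sin\big(lf_i(\zeta,\boldsymbol\epsilon)\big)-\mathbb E\sin\big(lf_i(\zeta',\boldsymbol\epsilon)\big).$$

The integrability condition of Section 2 and dominated convergence give the regularity required by Lemma 1. Suppose that $c\in\mathbb R^{2k+1}$ is orthogonal to all $\xi$-derivatives of $H$, and put $q(t)=\sum_lc_l\,l\cos(lt)$. Then

$$\mathbb E\big[q(f_i(\zeta,\boldsymbol\epsilon))\,\psi(\zeta,\boldsymbol\epsilon)\big]=\mathbb E\big[q(f_i(\zeta',\boldsymbol\epsilon))\,\psi(\zeta',\boldsymbol\epsilon)\big]$$

for every rational trigonometric polynomial $\psi$. The two sides define equal finite signed measures carried by disjoint sets, so both are zero. Hence $q$ vanishes on an interval, and $c=0$. The derivatives therefore span. Lemma 1, with the $2k$ unknowns $(\zeta,\zeta')$, shows that almost surely $H$ has no zero.

(iii) Fix $d+n_e$ distinct rational values of $z_j$, and let $H$ list $(D_{\boldsymbol\epsilon}f_i)v$ at these values. The unknowns are $v\neq0$ and the other arguments of $f_i$, fewer than $d+n_e$ in total. The $\xi$-derivatives span by interpolation. Apply Lemma 1 to each of the countably many choices. ∎

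### B.2 The Grid Lemma

**Lemma 3.** *Almost surely, the following holds for every estimated model, regular box $Q$, chart $B$ on $Q$ and thin set $U$. If $\varphi\in B\cup\{a\}$ is a perturbed component, then $\pi_\varphi\circ g$ omits some direction of $U$ on $Q$.*

*Proof.* Where $D\Phi_B$ is nonsingular, define

$$\lambda_B=a+\log p_\epsilon-\log|\det D\Phi_B|.$$

**Step 1: a null set that does not depend on the estimated model.** Fix $B$, $\varphi$, an integer $P$, and a $C^1$ map $\Gamma$ from an open subset of $\mathbb R^k$ to $(\mathbb R^{d+1})^P$, with $k<P$. We claim that almost surely the equation

$$\big(\Phi_B(y^p),\lambda_B(y^p)\big)_{p=1}^P-\Gamma(t)=0\tag{5}$$

has no solution in which the points $\pi_\varphi(y^p)$ are pairwise distinct.

There are $P(d+1)$ equations and only $Pd+k$ unknowns. By Lemma 1, it suffices to show that the derivatives of the left side span. The derivatives in $y^1,\dots,y^P$ project onto all the $\Phi_B$-coordinates, since each $D\Phi_B(y^p)$ is nonsingular. It remains to change one value $\lambda_B(y^p)$ and nothing else. We add to $\varphi$ a multiple of an interpolating polynomial $\psi$.

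- If $\varphi=a$, take $\psi=1$ at the $p$-th point and $\psi=0$ at the others.
- If $\varphi\in B$, take $\psi=0$ at all $P$ points, $\nabla\psi=\nabla\varphi$ at the $p$-th, and $\nabla\psi=0$ at the others. This rescales one row of $D\Phi_B(y^p)$, so $\lambda_B(y^p)$ changes at rate $-1$.

This proves the claim. We use it for the countably many maps $\Gamma$ constructed in Step 3.

**Step 2: a grid with distinct arguments.** Suppose that $\pi_\varphi\circ g$ omits no direction of $U$, and put $s=|U|$. By regularity, for each direction in $U$, some coordinate of $\pi_\varphi\circ g$ is strictly monotone along it throughout $Q$.

Fix the coordinates outside $U$. For each direction in $U$, draw $N$ independent values from a continuous law on the corresponding side of $Q$. They form a grid of $P=N^s$ points. Given two different grid indices, some drawn value is used by the first and not by the second. Given all other values, monotonicity shows that at most one choice of it makes the two images under $\pi_\varphi\circ g$ equal. So for every $N$, there is a grid on which $\pi_\varphi\circ g$ takes $N^s$ distinct values.

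**Step 3: few numbers describe the grid.** By (3) and the chain rule,

$$\lambda_B\circ g=\log(\hat p_0\hat p_\epsilon)+\text{const}-\log|\det D(\Phi_B\circ g)|.\tag{6}$$

Each of the $d$ coordinates of $\Phi_B\circ g$ omits a direction of $U$ on the open box $Q$. Its full gradient then omits that direction too. These values and gradients on the grid are thus listed by $d(d+1)N^{s-1}$ numbers.

By thinness, $\log(\hat p_0\hat p_\epsilon)+\text{const}$ is a sum of finitely many terms, say $L$, each omitting a direction of $U$. Their grid values are listed by $LN^{s-1}$ numbers.

Let $t$ collect all these numbers. By (6), the grid values of $(\Phi_B,\lambda_B)\circ g$ equal $\Gamma(t)$, where $\Gamma$ copies entries, forms sums, and takes logarithms of absolute determinants. This map is smooth on the open set where those determinants are nonzero. It depends only on $N$, $s$, $L$ and the choices of omitted directions, so it belongs to a fixed countable family.

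For $N>d(d+1)+L$, we have $\dim t<P$. The images of the grid points under $g$ then solve (5), contradicting Step 1. ∎

### B.3 Proof of Theorem 1 and Corollary 1

We first give the deterministic step from the latent block to its elements.

**Lemma 4.** *Suppose that $\hat n=n$ and $\mathbf z=h(\hat{\mathbf z})$.*

*i. The map $h$ is a diffeomorphism.*

*ii. If the maps in Lemma 2(ii) are injective, then $h_{S_i}$ depends only on $\hat{\mathbf z}_{\hat S_i}$.*

*iii. If also Assumption 1 holds and $\|\hat{\mathcal F}\|_0\le\|\mathcal F\|_0$, then $\mathbf z$ is recovered element-wise and $\hat S_i=\sigma(S_i)$.*

*Proof.* (i) The matrix $Dg$ is invertible and block triangular, so $h$ is a surjective local diffeomorphism. Its fibers are therefore discrete. The set $h^{-1}(\mathbf z)\times\hat{\mathcal E}=g^{-1}(\{\mathbf z\}\times\mathcal E)$ is connected, so each fiber is one point.

(ii) By (i), conditioning on $\mathbf z$ is the same as conditioning on $\hat{\mathbf z}$. Each model has independent noise, so

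$$\operatorname{Law}f_i\big(h_{S_i}(\hat{\mathbf z}),\boldsymbol\epsilon\big)=\operatorname{Law}\hat f_i\big(\hat{\mathbf z}_{\hat S_i},\hat{\boldsymbol\epsilon}\big)$$

for almost every fixed $\hat{\mathbf z}$. Both sides are weakly continuous, so this holds for every $\hat{\mathbf z}$. Injectivity gives the claim.

(iii) By (ii), at every point,

$$\operatorname{span}\{dh_j:j\in S_i\}\subseteq\operatorname{span}\{d\hat z_k:k\in\hat S_i\}.$$

Hence $|S_i|\le|\hat S_i|$. The $\ell_0$ bound forces equality for every $i$, so the spans are equal. Intersecting over $i\in\mathcal C_j$ gives

$$\operatorname{span}\{dh_j\}=\operatorname{span}\Big\{d\hat z_k:k\in\textstyle\bigcap_{i\in\mathcal C_j}\hat S_i\Big\}.$$

The last intersection is thus a single index $\sigma(j)$, and $h_j$ depends only on $\hat z_{\sigma(j)}$. Since $h$ is a diffeomorphism, $\sigma$ is a permutation and each $h_j$ is a diffeomorphism. Equality of the spans gives $\hat S_i=\sigma(S_i)$. ∎

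*Proof of Theorem 1.* We work on the event where Lemmas 2 and 3 hold.

**Step 1: charts.** Suppose that $\hat\delta\le\min(K-1,n)$. Let $\hat I$ be the set of rows that are not full in the estimated model. Since $\hat f=f\circ g$, the matrix $Df_{\hat I}$ attains rank $d-\hat\delta$.

Let $A$ be its value at a rational point. By Lemma 2(i), $A$ has rank $d-\hat\delta\ge n_e$. Its noise block has at least $n_e$ rows and no forced zero, so that block is injective. Hence $\ker A$ projects injectively to the $\mathbf z$-coordinates.

As $\dim\ker A\le K-1$, some $K-1$ linear forms in $\mathbf z$ complete $A$ to a matrix of rank $d$. By Lemma 2(i) again, $D(f_{\hat I},r)$ has rank $d$ at all rational points. Therefore every nonempty open set of $\hat y$ contains a regular box $Q$ with a chart $B$ consisting of ratios and rows in $\hat I$.

Label the latent directions $1,\dots,\hat n$, and label any one noise direction $0$. Then $U=\{0,1,\dots,\hat n\}$ is thin for $(Q,B)$, for three reasons:

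- each row in $\hat I$ omits a latent direction;
- $\log\hat p_0$ omits $0$, and so do the ratios, by (4);
- $\log\hat p_\epsilon$ omits every latent direction.

**Step 2: part (i).** Suppose first that $K>n$. By (4), $(D_{\mathbf z}r)\,\partial\mathbf z/\partial\hat{\boldsymbol\epsilon}=0$. The matrix $D_{\mathbf z}r$ is injective on a dense set, so $\partial\mathbf z/\partial\hat{\boldsymbol\epsilon}=0$. This case is essentially the argument of Li et al. (2023).

Otherwise $\hat\delta<K\le n$, and Step 1 applies. Suppose that $\mathbf z$ has a nonzero derivative along some noise direction at some point. Label that direction $0$, and choose $(Q,B)$ within the open set where this derivative is nonzero.

For each row $f_i\in B$, Lemma 3 gives a direction $o(i)\in U$ omitted by $(\mathbf z_{S_i},\boldsymbol\epsilon)$, and hence by $f_i\circ g$. Put

$$U'=\{0\}\cup\{o(i):f_i\in B\}.$$

If $U'=\{0\}$, then all coordinates of $\Phi_B\circ g$ omit $0$, although its Jacobian is nonsingular. So $U'$ contains a latent direction, and $\log\hat p_\epsilon$ omits it. The ratios and $\log\hat p_0$ omit $0$, and each row $f_i\in B$ omits $o(i)$. Thus $U'$ is thin.

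Now apply Lemma 3 to $U'$ and $\varphi=a$. It shows that $\mathbf z$ omits a direction of $U'$. This direction is not $0$, so it is some $o(i)$. Then both $\mathbf z$ and $\boldsymbol\epsilon$ omit $o(i)$, and $Dg$ has a zero column. This is a contradiction.

In both cases $\partial\mathbf z/\partial\hat{\boldsymbol\epsilon}\equiv0$, so $\mathbf z=h(\hat{\mathbf z})$. The first $n$ rows of $Dg$ are linearly independent, so $\hat n\ge n$.

**Step 3: part (ii).** We now have $\hat n=n$. Apply Lemmas 2(ii) and 4.

**Step 4: part (iii).** Relabel so that $\sigma$ is the identity, and take any $(Q,B,U)$ from Step 1. The ratios have rank at most $n<d$, so $B$ contains a row. By Lemma 3, $\boldsymbol\epsilon$ omits some direction $j\in U$ on $Q$. Since $\mathbf z$ omits $0$ and $Dg$ is invertible, $j$ is a latent direction.

Let $k\ne j$ be another latent direction. Assumption 1 gives a row $i$ with $j\in S_i$ and $k\notin S_i=\hat S_i$. Differentiating $\hat f_i=f_i\circ g$ in $\hat z_k$ yields

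$$(D_{\boldsymbol\epsilon}f_i)\,v=0,\qquad v=\partial\boldsymbol\epsilon/\partial\hat z_k.$$

As $\hat z_j$ varies within $Q$, the variable $z_j$ runs over an interval, while $\boldsymbol\epsilon$, $v$ and the other latent variables stay fixed. Lemma 2(iii) forces $v=0$.

Thus $\partial\boldsymbol\epsilon/\partial\hat{\mathbf z}=0$ on $Q$, and by density everywhere. The argument of Lemma 4(i), with the two blocks exchanged, shows that $\hat{\boldsymbol\epsilon}\mapsto\boldsymbol\epsilon$ is a diffeomorphism. ∎

*Proof of Corollary 1.* Every feasible model has $\hat\delta=0$, and the true model is feasible. By part (i), the least value of $\hat n$ is $n$. A minimizer therefore has $\hat n=n$ and $\|\hat{\mathcal F}\|_0\le\|\mathcal F\|_0$, and parts (ii) and (iii) apply. ∎

### B.4 Proof of Proposition 1

Cut $\mathcal Z$ into two parts $Z_1,Z_2$ by a hyperplane through an interior point. Cut $\mathcal E$ into $E_1,E_2$ at the median of $\epsilon_1$. The set

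$$A=(Z_1\times E_1)\cup(Z_2\times E_2)$$

is not of the form $\mathcal Z\times B$, even up to a null set. In every domain its probability is $\frac12\mathbb P_u(Z_1)+\frac12\mathbb P_u(Z_2)=\frac12$. ∎

### B.5 Proof of Theorem 2

**Part (i).** Suppose that Assumption 1 fails at $k$. The parent sets containing $k$ then all contain some common $j\ne k$. Let $\chi(\hat z_k,\hat z_j)$ be a nonzero smooth bump function with $|\partial\chi/\partial\hat z_k|<1$. Set $z_k=\hat z_k+\chi(\hat z_k,\hat z_j)$, leave all other variables unchanged, and pull back the densities. This estimated model has $\hat{\mathcal F}\subseteq\mathcal F$, and $z_k$ depends on two of its latent variables.

**A flow construction.** Parts (ii) and (iii) use measure-preserving flows, a familiar source of non-identifiability (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022).

Let $W$ be open with compact closure in $\mathcal Z\times\mathcal E$, and let $y^*\in W$. Let $\Phi$ be a smooth map from a neighborhood of $\overline W$ to $\mathbb R^{d-1}$. Let $V$ be the cross product of its $d-1$ gradients, so that $(D\Phi)V=0$ and $\operatorname{div}V=0$. Suppose that

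$$\Phi(y^*)\notin\Phi(\partial W),\qquad V_{\mathbf z}(y^*)\ne0,\qquad D(f_I,r)\,V=0\text{ on }W,\tag{7}$$

where $V_{\mathbf z}$ is the $\mathbf z$-part of $V$.

Choose a smooth $\chi$ that equals $1$ at $\Phi(y^*)$ and vanishes near $\Phi(\partial W)$. The field $v=\chi(\Phi)V/(p_0p_\epsilon)$, extended by zero outside $W$, is smooth and compactly supported. It satisfies $\operatorname{div}(p_0p_\epsilon v)=0$. Its flow $g_t$ preserves $f_I$, $r$ and the law in domain $0$, and hence the law in every domain.

So $\hat f=f\circ g_t$, with the original densities, is an estimated model. Only full rows have changed, so $\hat{\mathcal F}\subseteq\mathcal F$. For small $t\ne0$, the map $g_t$ changes the $\mathbf z$-part of $y^*=(\mathbf z^*,\boldsymbol\epsilon^*)$. It fixes $(\mathbf z^*,e)$ for $e$ outside a compact subset of $\mathcal E$. Hence $\mathbf z$ is not a function of $\hat{\mathbf z}$. It remains to arrange (7).

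**Part (ii).** Put $\Psi=(f_I,r)$. At a rational point, $D\Psi$ has its maximal rank $\rho\le(d-\delta)+(K-1)\le d-2$.

Its kernel there contains a vector with nonzero $\mathbf z$-part. Indeed, if $|I|\ge n_e$, then $D_{\boldsymbol\epsilon}f_I$ is injective, and any nonzero kernel vector will do. If $|I|<n_e$, then $D_{\boldsymbol\epsilon}f_I$ is surjective. In that case any nonzero vector in $\ker D_{\mathbf z}r$ extends to a kernel vector, and one exists because $K-1<n$.

The constant rank theorem gives local coordinates $(b,s)\in\mathbb R^\rho\times\mathbb R^{d-\rho}$, centered at this point, in which $\Psi$ depends only on $b$. After a linear change of $s$, the field $\partial/\partial s_1$ has nonzero $\mathbf z$-part near the origin. Take

$$\Phi=(b,\ s_1^2+s_2^2,\ s_3,\dots,s_{d-\rho}).$$

For small $\eta>0$, let $W$ be the coordinate ball of radius $2\eta$. Let $y^*$ have $s_2=\eta$ and all other coordinates zero. The level set of $\Phi$ through $y^*$ is a regular circle inside $W$, tangent to $\partial/\partial s_1$ at $y^*$. Thus (7) holds.

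**Part (iii).** Take a linear $f$ on $\mathbb R^d$ with structure $\mathcal F$ whose submatrices all have the largest allowed rank. Then $\Lambda=\ker f_I$ has dimension $\delta\le n$. As in Step 1 of B.3, it projects injectively to the $\mathbf z$-coordinates. Choose linear forms $s_1,\dots,s_\delta$ in $\mathbf z$ that are coordinates on $\Lambda$. Take Gaussian noise and

$$a=-|\mathbf z|^2/2,\qquad r=(-s_1^2-s_2^2,\ s_3,\dots,s_\delta).$$

This is a linear Gaussian model with $\delta$ domains.

Choose $d-\delta$ linearly independent rows $I'\subseteq I$, and set $\Phi=(f_{I'},r)$. The circle $\{s_1^2+s_2^2=1,\ s_3=\dots=s_\delta=0\}$ in $\Lambda$ is a regular level set of $\Phi$. Take $y^*$ on it, and let $W$ be a ball containing it.

The first two conditions of (7) hold, and they persist under small perturbations. The third holds for every perturbation. Indeed, wherever $V\ne0$, the matrix $Df_{I'}$ has rank $d-\delta$. This is the largest rank allowed for $Df_I$, so the two matrices have the same kernel there.

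**Part (iv).** For small amplitudes, $f$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$ with bounded derivatives of all positive orders. The density of $\mathbf x$ is then a positive Schwartz function, and so are its marginals.

Order the rows so that $S_1\ne\emptyset$. The successive conditional distribution functions form a smooth triangular diffeomorphism $\mathbb R^d\to(0,1)^d$ with independent uniform outputs. This is the Darmois construction (Hyvärinen & Pajunen, 1999). Let $\hat f$ be its inverse, with the first $n_e$ coordinates as noise and the last $n$ as latent variables.

The first $n_e$ rows have no parents, and row $n_e+k$ has at most $k$. Hence $\|\hat{\mathcal F}\|_0\le n(n+1)/2$ and $\hat\delta\le1$. If $\mathbf z=h(\hat{\mathbf z})$, then Lemmas 2(ii) and 4(ii) make $h_{S_1}$ constant, since $\hat S_1=\emptyset$. This contradicts Lemma 4(i). ∎

### B.6 Proof of Theorem 3

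Fix a row $i$ with $|S_i|=w$. By Lemma 2(i), $\nabla f_i\ne0$ on a dense set. Since $Df$ has rank $d$, every nonempty open set contains a regular box $Q$ with a chart that consists of rows and contains $f_i$. Let $T_i$ be the set of latent directions that $(\mathbf z_{S_i},\boldsymbol\epsilon)$ does not omit on $Q$.

Suppose that $|T_i|>w$. Then every estimated row omits a direction of $T_i$. There are two cases.

- If $\hat{\mathbf z}$ has independent coordinates, then $T_i$ is thin, because $|T_i|\ge2$.
- If $w+n_e>n$, then $(\mathbf z_{S_i},\boldsymbol\epsilon)$ has rank greater than $n$. So it does not omit some noise direction $0$, and $T_i\cup\{0\}$ is thin.

Both cases contradict Lemma 3. Hence $|T_i|\le w$, and comparing dimensions gives

$$\operatorname{span}(d\mathbf z_{S_i},d\boldsymbol\epsilon)=\operatorname{span}(d\hat{\mathbf z}_{T_i},d\hat{\boldsymbol\epsilon}).$$

On an open dense set, such equalities hold at once for all rows with $w$ parents. At each point of this set, intersecting over $\mathcal C_j$ gives $\operatorname{span}(dz_j,d\boldsymbol\epsilon)=\operatorname{span}(d\hat z_{\sigma(j)},d\hat{\boldsymbol\epsilon})$ for some permutation $\sigma$. Intersecting for two values of $j$ gives $\operatorname{span}(d\boldsymbol\epsilon)=\operatorname{span}(d\hat{\boldsymbol\epsilon})$.

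By continuity, $\partial\boldsymbol\epsilon/\partial\hat{\mathbf z}=0$ everywhere, so the noise is recovered as in Lemma 4(i). The matrix $\partial\mathbf z/\partial\hat{\mathbf z}$ is then invertible everywhere, and by continuity it has at most one nonzero entry in each row. Its permutation is locally constant, and hence constant. Thus $z_j=h_j(\hat z_{\sigma(j)},\hat{\boldsymbol\epsilon})$, and the derivative in the first argument has constant sign.

We remove the second argument by a quantile argument, as in Matzkin (2003). Since the noise is recovered, both $z_j$ and $\hat z_{\sigma(j)}$ are independent of $\hat{\boldsymbol\epsilon}$. Let $G$ and $\hat G$ be their distribution functions, which are strictly increasing on the respective intervals. For almost every $e$, the monotone map $h_j(\cdot,e)$ carries the law of $\hat z_{\sigma(j)}$ to that of $z_j$. According to the sign, it equals $G^{-1}\circ\hat G$ or $G^{-1}\circ(1-\hat G)$. By continuity this holds for every $e$, so $h_j$ does not depend on $e$. ∎

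### B.7 Proof of Theorem 4

Suppose that $\mathbf z$ has a nonzero derivative along a noise direction $0$ at some point. Within the open set where this holds, choose a regular box $Q$ with a chart consisting of rows. This is possible because $Df$ has rank $d$.

No estimated row is full, so $U=\{0,1,\dots,n\}$ is thin. By (4) and condition (ii), $r_1\circ g$ omits no latent direction on $Q$, and therefore neither does $\mathbf z$. So $\mathbf z$ omits no direction of $U$, which contradicts Lemma 3 for $\varphi=a$.

Hence $\mathbf z=h(\hat{\mathbf z})$, and Lemma 4 completes the proof. ∎
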